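\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Price of Coupling: Sharp Thresholds for Learning Non-Separable Costs of AoI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ sources that share one channel to a monitor, where the cost of stale information is an unknown and adversarially changing function of the whole vector of ages. After each epoch the scheduler sees a single number, the cost it paid.

For arbitrary monotone convex costs and long epochs, we give a near-linear time algorithm with regret $O(N^2\sqrt T)$ against the best schedule in hindsight, once the ages of that schedule are stretched by $2+\eps$ and delayed by a polylogarithmic number of slots. The factor $2$ is a sharp threshold. For any smaller stretch, every scheduler has linear regret for $e^{\Omega(N)}$ epochs, and the problem is NP-hard even when the cost is known.

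More generally, for costs that are convex in the $q$th powers of the ages, the threshold is $(1+q)^{1/q}$ when $q>-1$ and $(1+o(1))\ln N$ when $q=-1$. Below $-1$, a stretch polynomial in $N$ is necessary. One algorithm attains all the thresholds for $q\ge-1$ without knowing $q$, and it needs stretch only $1+\eps$ on separable monotone costs.
\end{abstract}

\keywords{Age of Information, online learning, bandit feedback, scheduling, hardness of approximation}
\maketitle

\section{Introduction}
A monitor that collects updates from many sources seldom uses them one at a time. It fuses them into a state estimate, steers a formation of robots, or guards against the worst of many tracking errors. The harm done by one stale source then depends on how stale the others are.

The Age of Information (AoI) of a source is the time since its latest delivered update was generated \cite{kaul}. Most of the theory of AoI scheduling concerns \emph{separable} costs, which are sums of one term per source. For weighted sums of ages, a stationary randomized policy is within a factor $2$ of optimal \cite{kadota}. For sums of monotone functions, the standard tool is the Whittle index \cite{tm19}.

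Tripathi and Modiano \cite{tm21} asked how to schedule when the cost is unknown and changes adversarially between epochs of $M$ slots. Their general model allows any bounded function of the age vector. Treating every schedule as an expert solves it, but the running time and the bandit regret are exponential in $M$. They therefore pass to separable costs and propose Follow the Perturbed Whittle Leader (FPWL). With full feedback its regret is $\alpha T+O(\sqrt T)$, where $\alpha$ is an assumed bound on the distance between Whittle and optimal policies. Its bandit version is a heuristic.

Kolobov, Bubeck and Zimmert \cite{kbz} observe that separable costs are convex in the update rates. They obtain regret $O(T^{2/3})$ from per-source samples, in a continuous time model with an average bandwidth constraint. Work on coupled costs has treated specific correlation models \cite{tm22}, or has replaced the cost by a separable approximation. The closest such work is that of Shisher, Tripathi, Chiang and Brinton \cite{stcb}, who also consider unknown stationary costs. Their bound on the optimality gap is small when the sources are weakly correlated.

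This leaves the general model of \cite{tm21} unresolved. We ask: \emph{how well can one schedule, with polynomially many epochs and polynomial computation, when the cost couples the sources arbitrarily strongly and only its realized value is observed?} We measure the answer by how much the ages of the benchmark must be stretched, a form of resource augmentation \cite{kp}. For norms, this stretch is an approximation ratio.

In Section~\ref{sec:model} we set up the problem and introduce a scale of cost classes. It contains all monotone convex functions, all polynomials with nonnegative coefficients, and standard Gaussian estimation criteria.

In Section~\ref{sec:alg} we design \emph{Whittle Gradient Ascent} (WGA) and bound its regret. To our knowledge, this is the first efficient algorithm with a constant factor guarantee for general convex costs of AoI, even in the offline setting. For separable costs it also gives a bound of the FPWL form, under bandit feedback and with a proved, vanishing $\alpha$.

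In Section~\ref{sec:lower} we show that the stretch of WGA is optimal. In Section~\ref{sec:app} we apply the results to mobility tracking and estimation.

\section{Coupled Costs of AoI}
\label{sec:model}
\subsection{The Epoch Model}
We use the multiple source model of \cite{tm21}. There are $N\ge2$ sources and $T$ epochs of $M$ slots each. A policy $\pi$ assigns at most one source to each slot of an epoch, and transmissions are reliable. Every epoch starts with $A_i(1)=1$, and
\[
A_i(j+1)=\begin{cases}1,&\text{if $\pi$ serves $i$ in slot $j$,}\\ A_i(j)+1,&\text{otherwise.}\end{cases}
\]
Ages below $j$ are distinct in slot $j$. Hence
\begin{equation}\label{eq:distinct}
\text{the $a$th smallest entry of $A(j)$ is at least }\min(a,j).
\end{equation}

Before epoch $k$, an adversary who has seen all earlier epochs picks a cost function $f_k:[1,\infty)^N\to[0,\infty)$. It is nondecreasing in each coordinate and is at most $D$ on $[1,M]^N$. The scheduler picks $\pi_k$ and pays $C_k(\pi_k)$, where
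\[
C_k(\pi)=\frac1M\sum_{j=1}^M f_k\big(A^\pi(j)\big).
\]

\subsubsection{Feedback}
The scheduler observes one number $\hat C_k$ per epoch. Given $f_k$, the past and the scheduler's random choices, it has mean $C_k(\pi_k)$ and variance at most $D^2$. The noiseless case is the bandit feedback of the general model in \cite{tm21}.

\subsubsection{Objective}
For a \emph{stretch} $\rho\ge1$ and a \emph{delay} $c\ge0$, define
\begin{align*}
C_k^{\rho,c}(\pi)&=\frac1M\sum_{j=1}^M f_k\big(\rho A^\pi(j)+c\mathbf 1\big),\\
\mathrm{Regret}^{\rho,c}_T&=\sum_{k=1}^T C_k(\pi_k)-\min_\pi\sum_{k=1}^T C_k^{\rho,c}(\pi).
\end{align*}
The benchmark may use any policy, but its channel is $\rho$ times slower and has latency $c$. Ordinary regret is the case $(\rho,c)=(1,0)$. Our delay will be polylogarithmic, whereas by \eqref{eq:distinct} most ages are at least of order $N$.

\subsection{A Scale of Cost Classes}
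Let $\phi_q(a)=(a^q-1)/q$ for $q\neq0$, and let $\phi_0(a)=\ln a$. A cost function $f$ is \emph{$q$-convex} if $f(a_1,\dots,a_N)$ is a convex function of $(\phi_q(a_1),\dots,\phi_q(a_N))$. Ordinary convexity is the case $q=1$. Since costs are nondecreasing, the class grows as $q$ decreases. Set
\[
\rho_q=(1+q)^{1/q}\quad(q>-1,\ q\ne0),\qquad \rho_0=e,\qquad \rho_{-1}=H_N,
\]
where $H_N$ is the $N$th harmonic number.

A cost function is \emph{separable} if it equals $\sum_i f^{(i)}(a_i)$. Its terms need only be nondecreasing. Table~\ref{tab} summarizes our results.

\begin{table}[h]
\caption{Stretch needed to learn in polynomially many epochs, with polylogarithmic delay.}
\label{tab}
\begin{tabular}{ll}
\toprule
Monotone costs & Stretch\\
\midrule
separable & $1$\\
convex & $2$\\
convex in $\ln A_i$ & $e$\\
$q$-convex, $q>-1$ & $(1+q)^{1/q}$\\
convex in $1/A_i$ & $(1+o(1))\ln N$\\
$q$-convex, $q<-1$ & at least $N^{1+1/q-o(1)}$\\
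\bottomrule
\end{tabular}
\end{table}

\section{Online Scheduling}
\label{sec:alg}
A natural plan is to choose an update rate $r_i$ for each source and to apply bandit convex optimization to $f_k(1/r_1,\dots,1/r_N)$. That value, however, is never observed. The observed cost is an average over integer age vectors, which collisions distort and correlate. It need not be convex in $r$, and even small departures from convexity can make black-box optimization exponentially hard \cite{sv}. We will instead extract a valid linear bound on the regret directly from the observed cost.

\subsection{Whittle Gradient Ascent}
Fix $\eps>0$. Let $\Lambda=\Lambda_0\ln(NT)$, where $\Lambda_0$ is a large absolute constant, and put
\begin{gather*}
\lambda=\Lambda/\eps,\qquad h=\eps/\lambda,\qquad \eta=\eps h,\qquad B=\lceil 8\Lambda/\eps^2\rceil,\\
b=\lceil B/\eta\rceil,\qquad P=Kb,\qquad L=\lceil 2N/\eps\rceil .
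\end{gather*}
The choice $K=e^{1/\eps^2}$ covers all our cost classes at once. For separable costs and for $q\ge0$, one may take $K=2/\eps^2$. The rates lie in
\[
\mathcal R=\Big\{r\in[\eps/N,\,1/P]^N:\ \sum_i r_i\le1-\eps\Big\}.
\]
If $P>N$, WGA plays round robin. Otherwise it runs Algorithm~\ref{alg}, in which slot $s$ is identified with the interval $[s,s+1)$.

\begin{algorithm}
\DontPrintSemicolon
Start from any $r\in\mathcal R$\;
\For{$k=1,\dots,T$}{
Draw independently $Z_i\sim\mathrm{Exp}(\lambda)$, of mean $1/\lambda$, and $U_i\sim\mathrm{Unif}[0,1)$ for each $i$, a uniform source $I$, and a fair bit $\xi$\;
Give source $i$ the speed $\sigma_i(t)=r_ie^{-Z_i}$. If $\xi=1$, multiply $\sigma_I(t)$ by $e^h$ for $t\ge 2L$\;
Source $i$ makes a request at each real $t$ with $U_i+\int_0^t\sigma_i\in\mathbb Z$\;
Cut the slots into frames of $B$ consecutive slots, with a uniformly random offset\;
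In each frame with at most $B$ requests, give the requests distinct uniformly random slots. Leave all other frames idle\;
Play slots $1,\dots,M$ of this schedule and observe $\hat C_k$\;
Set $\hat w_I=2N(1-2\xi)\hat C_k/(hr_I)$, and $\hat w_i=0$ for $i\ne I$\;
Replace $r$ by the Euclidean projection of $r+\hat w/(PDN^2\sqrt T)$ onto $\mathcal R$\;
}
\caption{Whittle Gradient Ascent}
\label{alg}
\end{algorithm}

An epoch takes $O(M+N\log N)$ operations. The algorithm combines random delays and frames \cite{lmr}, exponential perturbations \cite{kv}, one-point gradient estimates \cite{fkm} and online gradient steps \cite{zink}. Its analysis rests on three facts.

First, unless a frame overflows, the joint law of the slots of the other sources does not depend on the requests of source $i$. We can therefore freeze their ages and view the cost as a function $F$ of $A_i$ alone.

Second, the mean of $\hat w_i$ is a smoothed average of
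\[
pF(p+1)-\sum_{a=1}^pF(a),\qquad p\approx1/r_i .
\]
This is the Whittle index of $F$ from \cite{tm19}, although the algorithm never learns $F$.

Third, apart from negligible terms, the bias of this estimate is \emph{multiplicative}. A stretch of $1+O(\eps)$ absorbs such a bias. The probe size $h$ thus shrinks only logarithmically in $T$, which is why a one-point estimate gives $\sqrt T$ regret.

\begin{theorem}\label{thm:upper}
Let $\eps$ be at most a small absolute constant, and let $M\ge N/\eps^2$. Suppose that either
\begin{itemize}
\item all $f_k$ are $q$-convex for some $q\ge-1$, and $\rho^*=\rho_q$; or
\item all $f_k$ are separable, and $\rho^*=1$.
\end{itemize}
Then WGA satisfies
\[
\E\big[\mathrm{Regret}^{\rho,c}_T\big]\le 3DN^2\sqrt T
\]
with $\rho=(1+O(\eps))\rho^*$ and $c=2P=O(K\eps^{-5}\log^2(NT))$. The implied constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:upper}.\end{proof}

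The bound does not depend on $M$ except through $D$, and it needs no smoothness or Lipschitz assumption.

\subsection{Separable Costs}
Under the normalization of \cite{tm21}, the stretch and the delay can be traded for an additive term.

\begin{corollary}\label{cor:sep}
Let $f_k(a)=\frac1N\sum_i f_k^{(i)}(a_i)$, where each $f_k^{(i)}$ is nondecreasing with values in $[0,D]$. Let $M\ge N^{5/4}$. For a suitable $\eps$, the ordinary expected regret of WGA is at most $\alpha T+3DN^2\sqrt T$, where
\[
\alpha=O\Big(D\big(\log^2(NT)/N\big)^{1/8}\Big).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{pf:cor}.\end{proof}

For FPWL, the vanishing of $\alpha$ in large systems is suggested in \cite{tm21} but not proved. For WGA it holds over all polynomial horizons, with no assumption on the Whittle policy.

\subsection{Dynamic Regret}
The restarting argument of \cite{bgz} lets WGA follow a slowly changing environment.

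\begin{corollary}\label{cor:dyn}
In the setting of Theorem~\ref{thm:upper}, suppose that
\[
\sum_{k=2}^T\max_\pi\big|C_k^{\rho,c}(\pi)-C_{k-1}^{\rho,c}(\pi)\big|\le V_T .
\]
If WGA is restarted every $\Delta\le T$ epochs, with horizon $\Delta$, then
\[
\E\sum_{k=1}^T\Big(C_k(\pi_k)-\min_\pi C_k^{\rho,c}(\pi)\Big)\le \frac{6DN^2T}{\sqrt\Delta}+2\Delta V_T .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{pf:cor}.\end{proof}

\section{Limits of Learning}
\label{sec:lower}
WGA learns how often to serve each source and leaves the order of service to chance. We now show that, in the worst case, nothing more can be learned. This holds even if the cost never changes, there is no noise, and the scheduler may evaluate the cost function at points of its choice.

\begin{theorem}\label{thm:lower}
Fix $q\in\mathbb R$ and $\tau\in(0,1)$. Suppose that
\[
1\le\rho\le\begin{cases}(1-\tau)\rho_q,& q\ge-1,\\ N^{(1-\tau)(1+1/q)},& q<-1.\end{cases}
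\]
There is $\gamma=\gamma(q,\tau)>0$ such that the following holds for all large $N$ and all $M\ge2N$. Put $n=\gamma N$ if $q>-1$, and $n=N^\gamma$ otherwise. Consider any randomized scheduler that may also make $Q$ adaptive value queries, where $Q+MT\le e^{n}$. Then some $q$-convex cost function, used in every epoch, gives
\[
\min_\pi C_k^{\rho,n}(\pi)=0,\qquad \E\sum_{k=1}^TC_k(\pi_k)\ge\gamma D\Big(\frac NM\Big)^{\max(q,1)}T .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

For $M=\lceil N/\eps^2\rceil$ with $\eps$ fixed, the regret is $\Omega(DT)$. The benchmark has zero cost, so multiplying its cost by any further factor would not help. Letting $q\to-\infty$ shows that monotonicity alone requires stretch $N^{1-o(1)}$.

The proof hides a good round robin order in a function that almost no query can tell from a symmetric one. This style of argument is familiar from submodular optimization \cite{fmv}. Revealing the function does not lower the threshold for efficient algorithms.

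\begin{theorem}\label{thm:np}
Fix $q>-1$ and $1\le\rho<\rho_q$. There is $\gamma>0$ such that, for any $M=M(N)\ge2N$, it is NP-hard to decide which of the following holds for an explicitly given $q$-convex cost function:
\[
\min_\pi C^{\rho,\gamma N}(\pi)=0\qquad\text{or}\qquad \min_\pi C(\pi)\ge\gamma D\Big(\frac NM\Big)^{\max(q,1)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:np}.\end{proof}

A scheduler with regret $D\,\mathrm{poly}(N,M)\,T^{1-\Omega(1)}$ at this stretch would separate the two cases in polynomially many epochs, for polynomial $M$. It cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with full feedback.

\section{Tracking and Estimation}
\label{sec:app}
\subsection{Mobility Tracking}
In the tracking problem of \cite{tm21}, a node with velocity $v_i$ has error $v_iA_i$, and the errors are summed. Suppose instead that epoch $k$ combines them through an unknown monotone norm $\|\cdot\|_k$. Examples are the sum of the ten largest errors, and the largest total error within any one of several overlapping teams. The adversary picks both the norm and the velocity vector $v_k$. Theorem~\ref{thm:upper} and the triangle inequality bound the expected total cost of WGA by
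\[
\E\Big[(2+O(\eps))\min_\pi\sum_k C_k(\pi)+c\sum_k\|v_k\|_k\Big]+3DN^2\sqrt T .
\]
Up to the delay term, the factor $2$ known for weighted sums thus extends to every monotone norm. Appendix~\ref{pf:lower} shows that it cannot be improved for norms.

\subsection{Estimation}
Let $\Sigma_1,\dots,\Sigma_N$ be positive semidefinite. If the error covariance is $I+\sum_iA_i\Sigma_i$, its determinant is a polynomial in $A$ with nonnegative coefficients, by the Cauchy--Binet formula. The entropy cost $\ln\det(I+\sum_iA_i\Sigma_i)$ is therefore $0$-convex, and stretch $e+O(\eps)$ suffices.

Suppose next that the monitor fuses independent Gaussian measurements whose noise variance is proportional to their age. With a standard Gaussian prior, the mean square error has the form $\mathrm{tr}\,(I+\sum_i\Sigma_i/A_i)^{-1}$. This is $(-1)$-convex, so stretch $(1+O(\eps))H_N$ suffices. In both examples the matrices may be unknown and may change in every epoch.

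\section{Conclusion}
We have determined the stretch at which coupled costs of AoI become learnable. Above $\rho_q$, one noisy number per epoch and near-linear computation are enough. Below it, polynomially many evaluations of a fixed cost function are not.

The results are asymptotic in $N$, and our constants are too large for small networks. We do not know whether the delay $c$ can be removed, nor the best power of $N$ in the regret. Unreliable channels also remain open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{pf:upper}
Scale the costs so that $D=1$. If $P>N$, round robin keeps every age at most $N\le c$, and the regret is at most zero. So assume $P\le N$. Then $1/\eps$, $1/h$ and $B$ are at most $N$, and $L\le 3N^2$.

Let $\delta=e^{-\Lambda}$. The symbol $\nu$ denotes any quantity of absolute value at most $N^{O(1)}\delta$, and we call such quantities negligible. All implied constants are absolute and independent of $\Lambda_0$. We write $x=e^{\pm t}y$ for $e^{-t}y\le x\le e^ty$.

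For $Z\sim\mathrm{Exp}(\lambda)$, define $\Psi(x)=\E\min(1,xe^{-Z})$. This function is concave and increases strictly from $0$ to $1$. Direct integration gives
\[
\psi(x):=x\Psi'(x)=\tfrac{\lambda}{\lambda+1}\min(x,x^{-\lambda}).
\]
Together with $\Pb(Z>\eps)=\delta$, this gives
\begin{equation}\label{eq:psi}
\psi(e^tx)=e^{\pm\lambda|t|}\psi(x),\qquad \min(1,x)\le\Psi(e^\eps x)+\delta .
\end{equation}

The proof has five steps. In the first three we fix an epoch and condition on its past. Thus the rates $r$ and the cost function $f$ are fixed, and $C$ denotes the cost paid. Let $\Pb_0$ be the law given $\xi=0$, and let $\Pb_i$ be the law given $\xi=1$ and $I=i$. Then
\begin{equation}\label{eq:w}
w_i:=\E\hat w_i=\frac{\E_0C-\E_iC}{hr_i}.
\end{equation}

\subsection{One source does not disturb the others}
Lines 3--7 of Algorithm~\ref{alg} define a schedule on all of $\mathbb Z$. Let $X(j)$ be its age vector in slot $j$, with no reset and with each entry capped at $L$. Speeds are at most $2/P<1/B$, so a source has at most one request per frame.

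Fix a source $i$ and a slot $j$. Generate the schedule in two stages. First run the procedure without source $i$, and let $\mathcal G$ denote all the randomness of this stage. Then treat each request of $i$ as follows. If the others made fewer than $B$ requests in its frame, give it a uniformly random free slot of that frame. Otherwise empty the frame. This produces the correct law. The first stage is shift invariant, is independent of $(Z_i,U_i)$, and has the same law under $\Pb_0$ and $\Pb_i$.

Call the slots $j-L,\dots,j-1$ the \emph{window}. Let $\mathcal E$ be the event that every frame meeting the window has at most $(1-\eps/2)B$ requests from the other sources. Given the offset, each such count is a sum of independent indicators with total mean at most $(1-\eps)B$. Bernstein's inequality gives
\[
\Pb(\mathcal E^c)\le Le^{-\eps^2B/8}\le L\delta .
\]
On $\mathcal E$, the entries of $X(j)$ other than the $i$th are determined by $\mathcal G$. Let $F(a)$ be the value of $f$ at these entries, with $a$ in coordinate $i$.

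On $\mathcal E$, a source $l$ with $Z_l\le\eps$ transmits in the window, because its requests are at most $e^\eps N/\eps\le L-2B$ apart. So, under both laws:
\begin{itemize}
\item For $j>L$, we have $A(j)=X(j)$ except with negligible probability.
\item For $j\le L$, we have $A(j)\le X(j)$. The law of $A(j)$ is the same under $\Pb_0$ and $\Pb_i$, since the probe starts at time $2L$.
\end{itemize}

Condition on an outcome of $\mathcal G$ in $\mathcal E$. For $a=1,\dots,L$, let $\mu(a)=0$ if slot $j-a$ is taken. Otherwise let $\mu(a)$ be $B$ divided by the number of free slots in its frame. For real $\theta\in[1,L]$ put $m(\theta)=\sum_{a\le\theta}\mu(a)$. A whole frame has weight $B$, and an interval cuts at most two frames. Hence
\begin{equation}\label{eq:m}
\mu(a)\le2/\eps,\qquad |m(\theta)-\theta|\le2B .
\end{equation}
Let $p_0(\theta)$ and $p_1(\theta)$ be the conditional probabilities of $X_i(j)\le\theta$ under $\Pb_0$ and $\Pb_i$.

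\begin{lemma}\label{lem:law}
Let $1\le\theta<L$ and $x=r_im(\theta)$. Then
\begin{align*}
\Psi(e^{-\eta}x)&\le p_0(\theta)\le\Psi(x),\\
\Psi(e^{-h-\eta}x)&\le p_1(\theta)\le\Psi(e^hx).
\end{align*}
If $j>4L$, then also $p_1(\theta)\ge\Psi(e^{h-\eta}x)$.
\end{lemma}
\begin{proof}
Condition also on $Z_i$. Suppose that the speed of $i$ lies in $[\sigma_-,\sigma_+]$ on the frames meeting the window, with $\sigma_+\le2/P$. Let $p$ be the probability that $i$ transmits in the last $\lfloor\theta\rfloor$ slots of the window. We claim that
\begin{equation}\label{eq:sandwich}
\min\Big(1,\,e^{-\eta}\frac{\sigma_-^2}{\sigma_+}m(\theta)\Big)\le p\le\min\big(1,\sigma_+m(\theta)\big).
\end{equation}
Since $U_i$ is uniform, $i$ uses slot $j-a$ with probability $\mu(a)$ times its average speed in that frame. A union bound gives the upper estimate.

If $\theta\le\theta_0:=1/\sigma_+-2B$, at most one transmission can occur, so $p\ge\sigma_-m(\theta)$. If $\theta\ge1/\sigma_-+2B$, the whole frames among these slots contain a request, so $p=1$. In the remaining case, \eqref{eq:m} gives
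\[
p\ge\sigma_-m(\theta_0)\ge\frac{\sigma_-}{\sigma_+}(1-4B\sigma_+),\qquad \sigma_-m(\theta)\le1+4B\sigma_+ .
\]
As $4B\sigma_+\le8\eta/K\le\eta/4$, this proves \eqref{eq:sandwich}.

Write $\sigma=r_ie^{-Z_i}$. Under $\Pb_0$ take $\sigma_\pm=\sigma$. Under $\Pb_i$ take $(\sigma_-,\sigma_+)=(\sigma,e^h\sigma)$, or $\sigma_\pm=e^h\sigma$ if $j>4L$. Averaging over $Z_i$ finishes the proof.
\end{proof}

\subsection{The probe measures a Whittle index}
On $\mathcal E$ define
\[
W=\frac1{r_i}\sum_{a=1}^{L-1}\big(F(a+1)-F(a)\big)\,\psi\big(r_im(a)\big)\ge0,
\]
and let $W_i=\E[W\mathbf 1_{\mathcal E}]$. By shift invariance, neither $W_i$ nor the law of $X=X(j)$ under $\Pb_0$ depends on $j$.

\begin{lemma}\label{lem:probe}
We have $w_i=e^{\pm O(\eps)}W_i+\nu$ and $\E C\le\E_0f(X)+\nu$.
\end{lemma}
\begin{proof}
Recall that $\lambda h=\eta/h=\eps$, and note that
\[
\Psi(e^{t_2}x)-\Psi(e^{t_1}x)=\int_{t_1}^{t_2}\psi(e^tx)\,dt .
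\]
Let $x=r_im(a)$. Lemma~\ref{lem:law} and \eqref{eq:psi} give $|p_1(a)-p_0(a)|\le3h\psi(x)$ for every $j$. For $j>4L$ they give
\[
(h-\eta)e^{-\eps}\psi(x)\le p_1(a)-p_0(a)\le(h+\eta)e^{\eps}\psi(x).
\]
Given $\mathcal G$ in $\mathcal E$, the mean of $f(X(j))$ under $\Pb_0$ minus its mean under $\Pb_i$ equals
\[
\sum_{a=1}^{L-1}\big(F(a+1)-F(a)\big)\big(p_1(a)-p_0(a)\big).
\]
Up to a negligible error, $\E_0f(A(j))-\E_if(A(j))$ is therefore zero for $j\le L$, at most $3hr_iW_i$ in absolute value for $L<j\le4L$, and $e^{\pm O(\eps)}hr_iW_i$ for $j>4L$. Average over $j$, and use $L/M\le3\eps$ and \eqref{eq:w}. This proves the first claim.

Since $W_i\ge0$, it follows that $\E_iC\le\E_0C+\nu$ for each $i$. Hence $\E C\le\E_0C+\nu\le\E_0f(X)+\nu$.
\end{proof}

\subsection{The indices bound the excess cost}
Let $\kappa\in[1,3/2]$, and let $U$ be uniform on $[0,1]$. For $u\in\mathcal R$ define
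\[
\Phi(u)=\begin{cases}f\big((\kappa/u_i)_i\big)&\text{in the $q$-convex case,}\\ \E f\big((3B+\kappa U/u_i)_i\big)&\text{in the separable case.}\end{cases}
\]

\begin{lemma}\label{lem:linear}
For every $u\in\mathcal R$,
\[
\E_0f(X)-\Phi(u)\le\sum_iW_i\big(e^{O(\eps)}u_i/\kappa-e^{-O(\eps)}r_i\big)+\nu .
\]
\end{lemma}

\begin{proof}[Proof for separable costs]
Let $y_i=3B+\kappa U/u_i$. By monotonicity, the contribution of source $i$ to the left side is at most
\[
\sum_{a=1}^{L-1}\big(f^{(i)}(a+1)-f^{(i)}(a)\big)\big(\Pb(y_i<a+1)-\Pb_0(X_i\le a)\big).
\]
Condition on $\mathcal G$ in $\mathcal E$. By \eqref{eq:m}, $\Pb(y_i<a+1)\le\min(1,u_im(a)/\kappa)$. By \eqref{eq:psi}, Lemma~\ref{lem:law} and the concavity of $\Psi$,
\begin{align*}
&\Pb(y_i<a+1)-p_0(a)\\
&\quad\le\Psi\big(e^\eps u_im(a)/\kappa\big)-\Psi\big(e^{-\eta}r_im(a)\big)+\delta\\
&\quad\le\psi\big(e^{-\eta}r_im(a)\big)\Big(\frac{e^{\eps+\eta}u_i}{\kappa r_i}-1\Big)+\delta .
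\end{align*}
The first factor is $e^{\pm\eps}\psi(r_im(a))$, and $f^{(i)}$ has the same increments as $F$. Sum over $a$, average over $\mathcal G$, and sum over $i$.
\end{proof}

\begin{proof}[Proof for $q$-convex costs]
For $q\ge-1$, $\phi_q(a)$ is a convex function of $-1/a$. So $f$ is convex in the variables $-1/a_i$. It stays convex when extended to $(0,\infty)^N$ by replacing each $a_i$ with $\max(a_i,1)$. At each $x\in\{1,\dots,L\}^N$ fix a subgradient $g(x)\ge0$ in these variables, so that for all $y$,
\begin{equation}\label{eq:subgrad}
f(x)-f(y)\le\sum_ig_i(x)\Big(\frac1{y_i}-\frac1{x_i}\Big).
\end{equation}
Raising coordinate $i$ of $x$ to $2L\le M$ shows that $g_i(x)\le2L$.

Fix $i$, write $r=r_i$, and condition on $\mathcal G$ in $\mathcal E$. For integer $\theta\in[1,L]$, let $G(\theta)$ be $g_i$ at the frozen ages, with $\theta$ in coordinate $i$. For other $\theta$, let $G(\theta)=\theta^2F'_+(\theta)$. Then $G$ selects subgradients of $F$ with respect to $-1/\theta$, so it is nondecreasing. Likewise $G(\theta)/\theta^{1+q}$ selects subgradients with respect to $\phi_q(\theta)$, so it is nondecreasing on $(1,L]$. Since $m$ is constant between consecutive integers,
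\[
rW=\int_1^LG(\theta)\,\omega(\theta)\,\frac{d\theta}{\theta},\qquad \omega(\theta):=\frac{\psi(rm(\theta))}{\theta}.
\]
We will prove the conditional bounds
\begin{align}
\E_0[G(X_i)]&\le e^{O(\eps)}W+\nu,\label{eq:A}\\
rW&\le e^{O(\eps)}\E_0[G(X_i)/X_i]+\nu.\label{eq:B}
\end{align}
The lemma follows by putting $x=X$ and $y_i=\kappa/u_i$ in \eqref{eq:subgrad} and taking expectations. The event $\mathcal E^c$ contributes negligibly, because $g_i\le2L$.

\emph{The slope at small ages is small.} For $b\le\theta\le L$, \eqref{eq:m} gives $m(\theta)=e^{\pm3\eta}\theta$. As $P\le1/r$, we get $\omega\ge r/2$ on $[b,P]$. By the choice of $K$,
\begin{equation}\label{eq:small}
W\ge\frac{G(b)}2\int_b^P\Big(\frac\theta b\Big)^{1+q}\frac{d\theta}\theta=\frac{G(b)}2\int_1^Kt^q\,dt\ge\frac{G(b)}{2\eps^2}.
\end{equation}

\emph{A coupling.} Let $Y$ have distribution function $\Psi(r\theta)$, and put $Y^\pm=e^{\pm4\eta}Y$. By \eqref{eq:psi}, both $Y^+$ and $Y^-$ have density $e^{\pm O(\eps)}\omega(\theta)$ on $[b,L]$. By Lemma~\ref{lem:law},
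\[
\Pb(Y^+\le\theta)\le p_0(\theta)\le\Pb(Y^-\le\theta)\qquad(b\le\theta<L).
\]
Let $\theta_*=e^{2\eps}/r$, so that $b<\theta_*$ and $e^{8\eta}\theta_*<L$. Generate $X_i$ and $Y$ as quantiles of one uniform variable. Then
\begin{align*}
Y^+\le\theta_*\ &\Longrightarrow\ X_i\le\max(b,Y^+),\\
b<Y^-\le\theta_*\ &\Longrightarrow\ Y^-\le X_i\le e^{8\eta}Y^- .
\end{align*}
Also $\Pb(Y^+>\theta_*)\le\delta$, and $\omega\le\delta$ on $[\theta_*,L]$.

\emph{Proof of \eqref{eq:A}.} The first implication gives
\[
\E_0[G(X_i)]\le G(b)+e^{O(\eps)}\int_b^{\theta_*}G(\theta)\omega(\theta)\,d\theta+\nu .
\]
On this range $r\theta\le e^{2\eps}$, so the integral is at most $e^{2\eps}W$. Now apply \eqref{eq:small}.

\emph{Proof of \eqref{eq:B}.} The second implication gives
\begin{equation}\label{eq:large}
\int_b^LG\,\omega\,\frac{d\theta}\theta\le e^{O(\eps)}\E_0\Big[\frac{G(X_i)}{X_i};\,X_i>b\Big]+\nu .
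\end{equation}
Let $r'=r\lambda/(\lambda+1)$, the mean speed of $i$. At most one transmission of $i$ falls in the last $b$ slots, so $\Pb_0(X_i=a)=r'\mu(a)$ for $a\le b$. Moreover $\omega(\theta)=r'm(\theta)/\theta$ for $\theta\le b$.

For $0\le s<G(b)$, the set $J_s=\{\theta\in[1,b]:G(\theta)>s\}$ is an interval with endpoints $t$ and $b$, for some $t$. By \eqref{eq:m}, $m(t)/t\le2/\eps$, and so
\[
\int_{J_s}\frac{m(\theta)}{\theta^2}\,d\theta\le\sum_{a\le b}\frac{\mu(a)}{\max(a,t)}\le\sum_{a\in J_s}\frac{\mu(a)}a+\frac2\eps .
\]
Multiply by $r'$ and integrate over $s$ to get
\[
\int_1^bG\,\omega\,\frac{d\theta}\theta\le\E_0\Big[\frac{G(X_i)}{X_i};\,X_i\le b\Big]+\frac{2rG(b)}\eps .
\]
By \eqref{eq:small}, the last term is at most $4\eps rW$. Adding \eqref{eq:large} and rearranging gives \eqref{eq:B}.
\end{proof}

Since $W_i\ge0$, Lemmas~\ref{lem:probe} and~\ref{lem:linear} give an absolute constant $a_0$ with
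\[
\E C-\Phi(u)\le\sum_iw_i\big(e^{a_0\eps}u_i/\kappa-e^{-a_0\eps}r_i\big)+\nu .
\]
We now fix $\kappa=e^{2a_0\eps}$ and obtain
\begin{equation}\label{eq:key}
\E C-\Phi(u)\le e^{-a_0\eps}\langle w,u-r\rangle+\nu\qquad\text{for all }u\in\mathcal R .
\end{equation}

\subsection{Rates can imitate any policy}
Set $\rho=\kappa\rho^*/(1-3\eps)$ and $c=2P$.

\begin{lemma}\label{lem:imitate}
For every policy $\pi$ there is $u\in\mathcal R$ such that $\Phi(u)\le C^{\rho,c}(\pi)$ for every cost function in the class under consideration.
\end{lemma}
\begin{proof}
Let $A$ be the age vector of $\pi$ in a uniformly random slot. Call $\phi_q^{-1}(\E\phi_q(Y))$ the \emph{$q$-mean} of a positive random variable $Y$. It is monotone and positively homogeneous in $Y$. For $q>-1$, the $q$-mean of $U$ is $1/\rho_q$.

For separable costs and for $q>-1$, let $v_i=\Pb(A_i=1)$. Then $\sum_iv_i\le1+N/M$. No value of $A_i$ occurs more often than the value $1$, so
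\begin{equation}\label{eq:dom}
\Pb(A_i\le\theta)\le\min(1,v_i\theta)=\Pb(U/v_i\le\theta).
\end{equation}
For $q>-1$, the $q$-mean of $A_i$ is therefore at least $1/(\rho_qv_i)$.

For $q=-1$, let $v_i=\E[1/A_i]/H_N$. The $q$-mean of $A_i$ then equals $1/(\rho_qv_i)$. By \eqref{eq:distinct}, $\sum_i1/A_i(j)\le H_N+(N/j)\mathbf 1_{j<N}$. So again $\sum_iv_i\le1+N/M$.

In all cases put
\[
u_i=\min\big(1/P,\ \max(\eps/N,\,(1-3\eps)v_i)\big).
\]
Then $\sum_iu_i\le\eps+(1-3\eps)(1+\eps^2)\le1-\eps$, so $u\in\mathcal R$. Also
\[
\kappa/u_i\le\max\big(\kappa P,\ \rho/(\rho^*v_i)\big).
\]
In the $q$-convex case, $\kappa/u_i$ is thus at most the $q$-mean of $\rho A_i+c$. Monotonicity and Jensen's inequality give the claim. In the separable case $3B+\kappa P\le c$, so
\begin{equation}\label{eq:sepdom}
3B+\kappa U/u_i\le c+\rho U/v_i ,
\end{equation}
and the claim follows from \eqref{eq:dom}.
\end{proof}

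\subsection{Whittle Gradient Ascent has low regret}
Write $r^k$, $w^k$, $\hat w^k$ and $\Phi_k$ for the quantities of epoch $k$. Every $u\in\mathcal R$ is nonnegative with $\|u\|_2^2\le1/P$, so $\mathcal R$ has squared diameter at most $2/P$. Since $P\eta^2\ge KB\eta\ge16$, $\E\hat C_k^2\le2$ and $hr_i\ge\eta/N$,
\[
\E\|\hat w^k\|_2^2\le8N^4/\eta^2\le PN^4 .
\]
Projected gradient ascent with step $s$ satisfies, for every $u\in\mathcal R$ and every sequence of vectors \cite{zink},
\[
\sum_k\langle\hat w^k,u-r^k\rangle\le\frac{\|u-r^1\|_2^2}{2s}+\frac s2\sum_k\|\hat w^k\|_2^2 .
\]
For $s=1/(PN^2\sqrt T)$, the maximum of the right side over $u$ has mean at most $\frac32N^2\sqrt T$.

The vectors $w^k-\hat w^k$ are martingale differences. So $\sum_k\langle w^k-\hat w^k,r^k\rangle$ has mean zero, and
\[
\E\max_{u\in\mathcal R}\Big\langle\sum_k(w^k-\hat w^k),u\Big\rangle\le\sqrt{TPN^4/P}=N^2\sqrt T .
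\]
Sum \eqref{eq:key} over the epochs. For $\Lambda_0$ large enough, the negligible terms total at most $1$. Therefore
\begin{equation}\label{eq:final}
\E\Big[\sum_kC_k(\pi_k)-\inf_{u\in\mathcal R}\sum_k\Phi_k(u)\Big]\le3N^2\sqrt T .
\end{equation}
Lemma~\ref{lem:imitate} completes the proof of Theorem~\ref{thm:upper}.

\section{Proofs of the Corollaries}
\label{pf:cor}
\emph{Corollary~\ref{cor:sep}.} Take $\eps=(\ln^2(NT)/N)^{1/8}$ and $K=2/\eps^2$, so that $c/N=O(\eps)$. If $\eps$ is too large for Theorem~\ref{thm:upper}, or if $P>N$, we may take $\alpha=D$ and there is nothing to prove. Otherwise $M\ge N/\eps^2$, and \eqref{eq:final} applies.

Given $\pi$, take $u$ and $v$ from Lemma~\ref{lem:imitate}. For every $\theta\ge0$,
\[
\Pb(c+\rho U/v_i\le\theta)\ge\min(1,v_i\theta)-v_ic-(\rho-1).
\]
Combine this with \eqref{eq:dom} and \eqref{eq:sepdom}, and integrate over the level sets of $f_k^{(i)}$. This gives
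\[
\Phi_k(u)-C_k(\pi)\le\frac DN\sum_i(v_ic+\rho-1)=O(D\eps).
\]

\emph{Corollary~\ref{cor:dyn}.} Consider a block whose variation is $V$. The policy that is best for its first epoch is within $2V$ of the best policy in each of its epochs. So Theorem~\ref{thm:upper} bounds the expected contribution of the block by $3DN^2\sqrt\Delta+2\Delta\,\E V$. The proof of that theorem gives the same bound for a final block that is cut short. There are at most $2T/\Delta$ blocks, and their variations sum to at most $V_T$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}
By monotonicity we may take $\rho$ as large as the statement allows, and use any delay $c\ge n$.

\subsection{Random sets have small stretched age}
Let $z_a=\phi_q((\rho a+c)/N)$ for $a=1,\dots,N$.

\begin{lemma}\label{lem:conc}
There are constants $\beta\in(0,1)$ and $\ell<\phi_q(1-\beta)$, and a delay $c$, with the following property. Let $p$ be the probability that the average of $z$ over a uniformly random set of $\lceil\beta N\rceil$ indices exceeds $\ell$. If $q>-1$, then $c=\beta N$ and $p\le e^{-\Omega(N)}$. If $q\le-1$, then $c=N^{\Omega(1)}$ and $p\le\exp(-N^{\Omega(1)})$.
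\end{lemma}
\begin{proof}
We use the Chernoff and Hoeffding bounds, which remain valid for sampling without replacement \cite{hoef}.

Let $q>-1$. Then $\int_0^1\phi_q(\rho t)\,dt=\phi_q(\rho/\rho_q)<0=\phi_q(1)$. So for all small $\beta>0$ we can choose $\ell$ with
\begin{equation}\label{eq:gap}
\int_0^1\phi_q(\rho t+\beta)\,dt<\ell<\phi_q(1-\beta).
\end{equation}
With $c=\beta N$, the $z_a$ are uniformly bounded and their mean tends to the left side of \eqref{eq:gap}. Hence $p\le e^{-\Omega(N)}$.

Let $q\le-1$. Write $z_a=(1-\zeta_a)/|q|$, where $\zeta_a=(N/(\rho a+c))^{|q|}$.
\begin{itemize}
\item If $q=-1$, take $c=N^{\tau/2}$. Then $\zeta_a\le N^{1-\tau/2}$. The mean of $\zeta$ is $\sum_a1/(\rho a+c)$, which tends to $(1-\tau/2)/(1-\tau)>1$.
\item If $q<-1$, take $c=N^{1+1/q}$. Then $\zeta_a\le N$, and $\zeta_a\ge2^qN$ for all $a\le c/\rho=N^{\tau(1+1/q)}$.
\end{itemize}
In both cases, for large $N$, the mean of $\zeta$ is at least $1+2\tau'$ for a constant $\tau'>0$, and $\sum_a\zeta_a\ge N^{\Omega(1)}\max_a\zeta_a$. Put $\ell=-\tau'/|q|$ and choose $\beta$ with $\phi_q(1-\beta)>\ell$. The event in question says that the sample mean of $\zeta$ is below $1+\tau'$. The multiplicative Chernoff bound gives $p\le\exp(-N^{\Omega(1)})$.
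\end{proof}

\subsection{The order of service can be hidden}
For a family $\mathcal S$ of nonempty sets of sources, define
\[
f_{\mathcal S}(x)=\frac{D}{\phi_q(M/N)-\ell}\,\max_{S\in\mathcal S}\Big(\frac1{|S|}\sum_{i\in S}\phi_q(x_i/N)-\ell\Big)_+ ,
\]
where an empty maximum is zero. This function is nondecreasing and $q$-convex, and it is at most $D$ on $[1,M]^N$.

Let $S(x)$ be the set of the $\lceil\beta N\rceil$ largest coordinates of $x$, with ties broken by index. By \eqref{eq:distinct}, under any policy and for $j\ge N$, all ages in $S(A(j))$ exceed $(1-\beta)N$. So whenever $j\ge N$ and $S(A(j))$ contains a member of $\mathcal S$,
\begin{equation}\label{eq:pay}
f_{\mathcal S}(A(j))\ge D\,\frac{\phi_q(1-\beta)-\ell}{\phi_q(M/N)-\ell}=\Omega\Big(D\big(\tfrac NM\big)^{\max(q,1)}\Big).
\end{equation}

Let $\pi^*$ be round robin in a uniformly random order. Its age vector in slot $j$ is at most the steady state vector $a(j)$. This vector is a uniformly random permutation of $1,\dots,N$, and it depends on $j$ only modulo $N$.

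Call a set $S$ of size $\lceil\beta N\rceil$ \emph{balanced} if, for every $j$, the average of $z_{a_i(j)}$ over $i\in S$ is at most $\ell$. Let $\mathcal S$ be the family of balanced sets. Then $C^{\rho,c}(\pi^*)=0$ for the cost $f_{\mathcal S}$. Any fixed set of this size is unbalanced with probability at most $Np$.

Let $f_{\rm all}$ be the function obtained from all sets of size $\lceil\beta N\rceil$. Its maximum at $x$ is attained by $S(x)$. Hence $f_{\mathcal S}(x)=f_{\rm all}(x)$ whenever $S(x)$ is balanced.

Run the scheduler on $f_{\rm all}$. Its $Q$ queries and its $MT$ age vectors are independent of $\pi^*$. So $S(x)$ is balanced at all these points with probability at least $1-(Q+MT)Np$, which is $1-o(1)$ for small $\gamma$. On that event the run on $f_{\mathcal S}$ is identical, and \eqref{eq:pay} holds in at least half of the slots of every epoch. Averaging over $\pi^*$ gives a fixed order with the required expected cost. This proves the theorem.

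\emph{Norms.} Take $q=1$, $\rho<2$, and the monotone norm
\[
\|x\|=\max\Big(\tfrac12\|x\|_\infty,\ \max_{S\in\mathcal S}\frac1{|S|}\sum_{i\in S}|x_i|\Big).
\]
Then $\|\mathbf 1\|\le1$, and $\pi^*$ pays at most $N/\rho$ per epoch because $\ell<0$. By the same argument, the scheduler pays at least $(1-\beta)(1-N/M)N$ in every epoch with probability $1-o(1)$. The ratio tends to $2$ as $\rho\to2$, $\beta\to0$ and $M/N\to\infty$.

\section{Proof of Theorem~\ref{thm:np}}
\label{pf:np}
We use the following theorem of Guruswami and Lee \cite{gl}.

\begin{lemma}
Fix $\beta>0$ and integers $\chi,d\ge2$. Given a $d\chi$-uniform hypergraph, it is NP-hard to distinguish between these cases.
\begin{itemize}
\item[(i)] Some coloring with $\chi$ colors uses each color at least $d-1$ times in every edge.
\item[(ii)] Every set with at least a $\beta$ fraction of the vertices contains an edge.
\end{itemize}
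\end{lemma}

Choose $\beta$ and $\ell$ as in \eqref{eq:gap}. Take $\chi$ disjoint copies of the hypergraph. Let their $N$ vertices be the sources, let $\mathcal S$ be the family of their edges, and use the cost $f_{\mathcal S}$.

In case (ii), every set of at least $\beta N$ sources has at least a $\beta$ fraction of some copy, and so contains an edge. Thus \eqref{eq:pay} holds for every policy and every $j\ge N$. These slots make up at least half of the epoch.

In case (i), shift the colors of the $t$th copy cyclically by $t$. Every color class then has $N/\chi$ sources. Serve the sources in round robin, one class after another. In any slot, number the classes from most to least recently served, but move the class served in the previous slot to the end. (In the first round, use the numbering of the steady state.) All ages in the $t$th class are then at most $(t+1)N/\chi$. So the average of $\phi_q((\rho A_i+\beta N)/N)$ over any edge is at most
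\[
\frac1\chi\sum_{t=1}^\chi\phi_q\Big(\frac{\rho(t+1)}\chi+\beta\Big)+O\Big(\frac1d\Big),
\]
where the constant depends only on $q$, $\rho$ and $\beta$. For large constants $\chi$ and $d$, this is below $\ell$ by \eqref{eq:gap}. Hence this policy has $C^{\rho,\beta N}(\pi)=0$. Taking $\gamma\le\beta$ small enough completes the proof.

\end{document}
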